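# Multiple-Scenario Log-Determinant Sensor Selection with a Data-Independent, Asymptotically Optimal Size Factor

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper studies sensor selection for a plant that follows one of $N$ discrete-time fractional-order models, with positive definite covariances, observed at times $0,\dots,k$. The objective is the worst log-determinant of the error covariance across these scenarios. The known greedy guarantee matches the best $r$ sensors by exceeding the budget by a factor that depends on the numerical data. For rational data, we give a deterministic algorithm that performs at least as well as the best $r$ sensors and uses at most $\rho r$ sensors. Here $\rho$ depends only on $N$ and $k$, and $\rho=(1+o(1))\ln(N(k+1))$ as $N(k+1)$ grows. The algorithm runs in polynomial time in the real-arithmetic model. We also show that it is NP-hard to lower the leading constant, even for a single scenario, and that the greedy rule can exceed the budget by a factor $N/2$.**

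## I. INTRODUCTION

Sensors are often installed before the operating regime of a plant is known. An electroencephalogram cap, for instance, has to serve several tasks, each with its own dynamics and noise. The designer then wants one set of sensors that performs well in every *scenario*.

In [1], Pequito, Clark and Pappas formulate this problem for fractional-order systems and the log-determinant error. Their method follows the saturation approach of [2]: it bisects on the error level and solves a submodular covering problem greedily. Their main guarantee [1, Theorem 3], derived from [3], bounds the ratio between the number of sensors used and the minimum number by

$$1+\ln\frac{\text{total initial violation of the error level}}{\text{total violation before the last greedy step}}. \tag{1}$$

The single-scenario bound in [4] is of the same kind. The denominator can be arbitrarily small, so (1) is not bounded by any function of the dimensions of the problem.

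Later work avoids the dependence on the data in two ways. The first is to give up part of the objective. In [5], a fraction $1-\eta$ of the optimal worst-case gain is obtained with $O(\log(N/\eta))$ times the budget, and related trade-offs appear in [6], [7]. The second is to restrict the objective. Additive constraints can be met exactly with a factor $\ln N+\ln\ln N+O(1)$ [8]. Logarithmic factors are also known for weighted coverage constraints [6] and for non-metric $k$-median [9]. These results do not cover log-determinants of non-commuting information matrices. For the problem in [1], we know of no earlier factor that depends only on $N$ and $k$.

This paper makes three contributions, under the assumptions of [1]: (*i*) we replace (1) by a factor $(1+o(1))\ln(N(k+1))$, while meeting the error level exactly and using polynomially many real-arithmetic operations; (*ii*) we show that lowering the leading constant is NP-hard, whether $N$ or $k$ is the growing parameter; and (*iii*) we show that the greedy rule itself, and not only its analysis, can be exponentially worse than the new factor.

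Section II fixes the model. Section III contains the results and their proofs, and Section IV discusses their scope and limitations.

## II. PROBLEM STATEMENT

Write $[n]=\{1,\dots,n\}$. As in [1], scenario $i\in[N]$ is the system

$$\Delta_i x_{t+1}=A_ix_t+w_t,\qquad y_t=\mathbb I(S)x_t+v_t .$$

Here $x_t\in\mathbb R^n$, and $\mathbb I(S)$ is the diagonal indicator matrix of the sensor set $S\subseteq[n]$. The $j$th entry of $\Delta_ix_{t+1}$ is $\sum_{m=0}^{t+1}(-1)^m\binom{\alpha_{ij}}{m}x_{t+1-m,j}$. Taking all exponents $\alpha_{ij}=1$ gives arbitrary linear time-invariant (LTI) systems.

The initial state and the noises are mutually uncorrelated. The covariances of $x_0$ and $w_t$ are positive definite and may depend on $i$. The covariance of $v_t$ is $\sigma_i^2I$ with $\sigma_i>0$.

Let $h=k+1$ and $\nu=nh$. In scenario $i$, the vector $z=(x_0,w_0,\dots,w_{k-1})\in\mathbb R^\nu$ has covariance $C_i\succ0$, and $x_t=L_{i,t}z$ for known matrices $L_{i,t}$. By the matrix inversion lemma applied to [1, eq. (6)], the best linear estimate of $z$ from $y_0,\dots,y_k$ has error covariance $X_i(S)^{-1}$, where

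$$X_i(S)=C_i^{-1}+\sum_{j\in S}M_{ij},\qquad M_{ij}=\sigma_i^{-2}\sum_{t=0}^kL_{i,t}^\top e_je_j^\top L_{i,t}. \tag{2}$$

Each $M_{ij}$ is positive semidefinite and has rank at most $h$. Put $\ell(X)=\ln\det X$, $F_i(S)=-\ell(X_i(S))$ and $F(S)=\max_iF_i(S)$.

### A. Scenario-based Sensor Placement

Given a budget $r\in[n]$, the problem of [1] is to attain

$$c^*=\min\{F(S):|S|\le r\}. \tag{$\mathcal P_1$}$$

Given an error level $c$, its covering form is

$$\min\{|S|:F(S)\le c\}. \tag{$\mathcal P_2$}$$

An algorithm for $\mathcal P_1$ has *size factor* $\rho$ if it returns $S$ with $F(S)\le c^*$ and $|S|\le\rho r$.

In our running times, arithmetic operations, comparisons, logarithms, square roots and symmetric eigendecompositions are exact and have unit cost. The bounds involve $\Lambda=\max_i(F_i(\emptyset)-F_i([n]))$, which for rational data is polynomial in $k$ and the input length. Hardness statements refer to the usual Turing model.

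## III. MAIN RESULTS

Section III-A gives the lower bound (Theorem 1), and Section III-B shows that the greedy rule is far from it. Section III-C describes our algorithm, and Section III-D proves its guarantee (Theorem 2).

### A. Computational Complexity

We use two known results on minimum set cover. For every $\zeta>0$, it is NP-hard to approximate within $(1-\zeta)\ln u$, where $u$ is the number of elements [10, Corollary 1.5]. If all sets have size at most a fixed $B$, it is NP-hard to approximate within $\ln B-O(\ln\ln B)$ [11].

*Theorem 1:* Unless P=NP, the following hold for rational LTI instances of $\mathcal P_1$.

(a) Let $\zeta>0$. Let $N(u)$ and $k(u)$ be polynomial-time computable positive integers with $u\le N(u)k(u)\le2u$. No polynomial-time algorithm has size factor $(1-\zeta)\ln(Nh)$ on the instances with $(N,k)=(N(u),k(u))$ for all large $u$. This includes the cases $N=1$ and $k=1$.

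(b) There is a constant $C$ such that, for $N=1$ and every sufficiently large fixed $k$, no polynomial-time algorithm has size factor $\ln k-C\ln\ln k$. ⋄

*Proof:* Consider a set cover instance whose universe is divided into blocks $\mathcal U_1,\dots,\mathcal U_N$ of equal size, with every set meeting every block in at most $k$ elements. For (a), duplicate elements until there are $Nk$ of them and use blocks of size $k$. For (b), use one block and sets of size at most $k$.

Create a state variable $\mathsf a_e$ for each element $e$, and a delay line $\mathsf d_{T,1},\dots,\mathsf d_{T,k}$ for each set $T$. In scenario $i$, list $T\cap\mathcal U_i$ as $e_1,e_2,\dots$ and use the noise-free dynamics

$$\mathsf a_e(t+1)=0,\qquad \mathsf d_{T,l}(t+1)=\mathsf d_{T,l+1}(t)+\mathsf a_{e_l}(t),$$

where undefined terms are zero. All covariances are identities, except that $\mathsf a_e(0)$ has variance $\Omega=(n+1)^n3^{\nu^2}$ for $e\in\mathcal U_i$.

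Say that a sensor *sees* $e\in\mathcal U_i$ if one of its readings in scenario $i$ contains $\mathsf a_e(0)$. The sensor at $\mathsf d_{T,1}$ sees all of $T$. The other sensors on that line see subsets of $T$, and the sensor at $\mathsf a_e$ sees only $e$.

In scenario $i$, the map from $z$ to the noiseless readings of $S$ is a 0–1 matrix with at most $\nu^2$ entries. Let $O_1$ consist of its columns of variance $\Omega$, and $O_2$ of the others. Then $O_1^\top O_1=\operatorname{diag}(n_e)$, where $n_e\le n$ counts the sensors of $S$ that see $e$. Moreover,

$$F_i(S)=|\mathcal U_i|\ln\Omega-\ell(I+\Omega O_1O_1^\top+O_2O_2^\top).$$

The last log-determinant exceeds $\sum_{e\in\mathcal U_i}\ln(1+\Omega n_e)$ by an amount between $0$ and $\operatorname{tr}(O_2O_2^\top)\le\nu^2$. Hence $F_i(S)\le0$ if $S$ sees all of $\mathcal U_i$. Otherwise $F_i(S)\ge\ln\Omega-n\ln(n+1)-\nu^2>0$.

If $r$ is the minimum size of a cover, then $c^*\le0$, and any $S$ with $F(S)\le c^*$ yields a cover with at most $|S|$ sets. By trying every $r$, a size factor $\rho$ gives a $\rho$-approximation for set cover. Both claims follow, using $\ln(Nh)\le\ln(4u)$ in (a). ■

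### B. Sub-Optimality Gap

For a level $c$, the greedy rule of [1] repeatedly adds the sensor that most decreases $\sum_i\max\{F_i(S),c\}$. Greedy covering is known to behave poorly when the constraints have very different scales [12]. The same effect occurs here.

*Proposition 1:* For every $N\ge3$ there is an instance with $k=0$, $n=N+2$ and $r=2$ on which the greedy rule, run at level $c^*$, selects $N$ sensors. ⋄

*Proof:* Let $f_{ii}=3^{-i}$ and $f_{i,N+1}=f_{i,N+2}=3^{-i}/2$. Let all other $f_{ij}$ equal $3^{-N}/(8N)$. Take $C_i=\sigma_i^2\operatorname{diag}_j(e^{f_{ij}}-1)$, with $\sigma_i$ chosen so that $\ell(C_i)=3^{-i}$. Then

$$F_i(S)=3^{-i}-\sum_{j\in S}f_{ij}.$$

The pair $\{N+1,N+2\}$ has value $0$ and every other pair has positive value, so $c^*=0$.

Suppose that sensors $1,\dots,l-1$ have been selected, where $l\le N$. Exactly the scenarios $i\ge l$ are still violated. Sensor $l$ decreases the greedy objective by at least $\frac78 3^{-l}$. Each of the last two sensors decreases it by at most $\frac12\sum_{i=l}^N3^{-i}<\frac34 3^{-l}$, and every other sensor by less than $\frac12 3^{-l}$. Thus the rule selects $1,\dots,N$ in turn. ■

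### C. Proposed Approach

Fix $r$ and $c$, and let $b=-c$. Call $S$ *feasible* if $\ell(X_i(S))\ge b$ for all $i$. When one scenario is under discussion, we omit $i$ and write

$$\gamma_j(X)=\ell(X+M_j)-\ell(X).$$

This gain is nonincreasing in $X$ in the semidefinite order.

With $\mathcal L=3+\ln(Nh)$, our parameters are

$$\epsilon=\min\Big\{\frac1{20},\frac{\ln\mathcal L}{\sqrt{\mathcal L}}\Big\},\qquad \delta=\frac{\epsilon^2}{16},\qquad \lambda=\ln\frac1\delta,\qquad \kappa=\frac{\epsilon}{14\lambda},$$

$$K=\lfloor1/\kappa\rfloor+1,\qquad \Theta=\frac{4\lambda}{\epsilon},\qquad \theta=\frac{\epsilon}{16h\ln(3N)}.$$

Notice that $\lambda>8$ and $\kappa<\epsilon$.

A *fractional selection* is a vector $\pi\in\mathbb R^n_{\ge0}$ with $\sum_j\pi_j=r$. We write $\pi(E)=\sum_{j\in E}\pi_j$. The algorithm either rounds $\pi$ to a small feasible set, or finds an inequality that separates $\pi$ from all feasible sets.

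This round-or-cut strategy comes from [13]. The rounding treats the directions that $\pi$ covers heavily apart from the others, as is done for set systems in [14], [6]. It decreases a potential greedily and then repairs the result, as in [8], [9]. Our additions are the matrix form of this decomposition and the stages that keep the leading constant equal to one.

*1) Cuts:* The following inequalities extend those of [3], [13] from sets to matrices.

*Lemma 1:* Fix a scenario. Let $R\subseteq[n]$ and $Y\succeq X(R)$, and suppose that $g=b-\ell(Y)>0$. Define the *cut* $a\in[0,1]^n$ by

$$a_j=\min\{1,\gamma_j(Y)/g\}\quad(j\notin R),\qquad a_j=0\quad(j\in R).$$

Then $\sum_{j\in S}a_j\ge1$ for every feasible $S$. ⋄

*Proof:* We have $b\le\ell(Y+\sum_{j\in S\setminus R}M_j)\le\ell(Y)+\sum_{j\in S\setminus R}\gamma_j(Y)$. Truncating each gain at $g$ keeps their sum at least $g$. ■

A cut is *violated* if $a^\top\pi<1-\epsilon$.

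*2) Reference matrices:* Given $R$, a set $U\subseteq[n]\setminus R$ and a matrix $Y\succeq X(R)$, write $\hat Z=Y^{-1/2}ZY^{-1/2}$ for any matrix $Z$. Define

$$P=\hat X(R),\qquad d=\operatorname{tr}(I-P),\qquad Q_j=\hat M_j(I+\hat M_j)^{-1},\qquad Q=\sum_{j\in U}\pi_jQ_j.$$

Thus $0\prec P\preceq I$ and $0\preceq Q_j\preceq I$. The matrix $Q$ measures how heavily $\pi$ covers each direction at the level $Y$.

*Lemma 2:* For $q\in[6\epsilon,1]$, one can compute $Y\succeq X(R)$, in time polynomial in $\nu,\Lambda,1/\epsilon$, such that

(a) $Q\preceq qI$;

(b) $\operatorname{tr}(Q(I-P))\ge(q-\kappa)d$;

(c) $u^\top Qu\ge q-5\epsilon$ for every unit vector $u$ with $u^\top Pu\le\epsilon$. ⋄

*Proof:* Let $q_0=q-\kappa/2$, $\beta=\kappa^2/(16\nu)$ and $\tau=\beta/(2r\nu)$. Consider

$$\Phi(Y)=q_0\ell(Y)+\sum_{j\in U}\pi_j\big(\ell(Y+M_j)-\ell(Y)\big).$$

Bound the concave terms by their tangents, and use $-\ln(1+y)\le-y+y^2$ for $|y|\le1/2$ in the others. For symmetric $H$ with $\|H\|\le1$, this gives

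$$\Phi\big(Y^{1/2}(I+\tau H)Y^{1/2}\big)\le\Phi(Y)+\tau\operatorname{tr}((q_0I-Q)H)+r\nu\tau^2.$$

Start at $Y=X(R)$, and replace $Y$ by $Y^{1/2}(I+\tau H)Y^{1/2}$ as long as one of the following rules applies:

- if $u^\top Qu>q_0+\beta$ for a unit vector $u$, take $H=uu^\top$;
- if $\operatorname{tr}((q_0I-Q)(I-P))>\beta$, take $H=P-I$.

Both rules preserve $Y\succeq X(R)$ and decrease $\Phi$ by at least $\beta^2/(4r\nu)$. Initially $\Phi\le q_0\ell(X(R))+r\Lambda$, and always $\Phi\ge q_0\ell(X(R))$. Hence there are at most $4r^2\nu\Lambda/\beta^2$ steps.

Suppose that $d\ge\kappa/4$ at termination. Then (a) is immediate, and (b) follows from $\beta\le\kappa d/4$. For (c), let $J=(q_0+\beta)I-Q$. We have $0\preceq J\preceq I$ and $\operatorname{tr}(J(I-P))\le2\beta\nu\le\epsilon$. Therefore

$$\|J^{1/2}u\|\le\|J^{1/2}(I-P)u\|+\|J^{1/2}Pu\|\le\sqrt{\operatorname{tr}(J(I-P))}+\sqrt{u^\top Pu}\le2\sqrt\epsilon .$$

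Thus $u^\top Qu\ge q_0-4\epsilon\ge q-5\epsilon$.

If $d<\kappa/4$ at termination, return $X(R)$ instead of $Y$. For this output, (b) is trivial and (c) is vacuous. To check (a), observe that

$$Y^{1/2}QY^{1/2}=\sum_{j\in U}\pi_j\big(M_j-M_j(Y+M_j)^{-1}M_j\big)$$

is nondecreasing in $Y$. Its value at $X(R)$ is therefore at most

$$(q_0+\beta)Y\preceq\frac{q-\kappa/4}{1-\kappa/4}X(R)\preceq qX(R),$$

where we used $X(R)\succeq(1-d)Y$. ■

Since $\operatorname{tr}Q_j\le h$, property (b) implies

$$d\le rh/\epsilon. \tag{3}$$

*3) Stages:* The rounding starts from $S=\{j:\pi_j\ge\kappa\}$ and only adds sensors. Each scenario keeps a stack of *stages*. A stage is opened with an *exit set* $E\subseteq[n]\setminus S$. It records the current set as $R$, and puts

$$p=\pi(E),\qquad q=1-p-4\epsilon,\qquad U=[n]\setminus(R\cup E).$$

The stage is *terminal* if $p>1-10\epsilon$, and *regular* otherwise.

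A regular stage has $q\ge6\epsilon$. It computes $Y$ by Lemma 2 and sets

$$g=b-\ell(Y),\qquad s=\max\{g,d/2\}.$$

If $g>0$ and the cut of Lemma 1 is violated, the rounding stops and returns that cut. Otherwise these data stay fixed, and for $S\supseteq R$ the stage defines

$$W(S)=X(S)+\delta(Y-X(R)),\qquad G(S)=b+\frac{\epsilon d}{4}-\ell(W(S)),$$

$$D(S)=\operatorname{tr}\big(I-\hat X(S)/\epsilon\big)_+,\qquad B(S)=\{j\in U\setminus S:G(S\cup\{j\})\le0\}.$$

Here $(\cdot)_+$ denotes the positive part of a symmetric matrix. The matrix $W$ includes some borrowed information, and $G$ is the distance to a slightly raised target. The *deficiency* $D$ measures the directions in which actual sensors do not yet replace the borrowed information. Both $G$ and $D$ are nonincreasing in $S$.

A regular stage is *solved* if $G(S)\le0$. A terminal stage is never solved. The stacks change through two operations.

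- *Prune:* in each stack, delete all stages above the lowest solved stage, if there is one.
- *Extend:* while a top stage is regular, unsolved, and has $\pi(B(S))\ge\kappa$, open a stage above it with exit set $E\cup B(S)$.

The stage at height $l$ has $p\ge(l-1)\kappa$. Thus regular stages have height at most $1/\kappa$, and all stages have height at most $K$.

For a scenario whose top stage has height $l$, let $\phi=0$ if that stage is solved, $\phi=1$ if it is terminal, and $\phi=1+G(S)/(\epsilon s)$ otherwise. In the last case $s>0$, by (7) below. The potential of the scenario is

$$\Theta^{K-l}\phi+\sum_{\text{regular stages in its stack}}D(S)/d, \tag{4}$$

with $0/0=0$. Let $\Psi$ be the sum of (4) over all scenarios.

---

**Algorithm 1** Rounding a fractional selection $\pi$

1. Set $S=\{j:\pi_j\ge\kappa\}$. For each scenario, open a stage with $E=\emptyset$. Extend.
2. While $\Psi>\theta$: choose $j\notin S$ that minimizes the value of $\Psi$ after adding $j$ and pruning; add $j$, prune, and extend.
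3. Add the repair sensors of Lemma 7 below, and return $S$.

If opening a stage reveals a violated cut, return that cut instead.

---

**Algorithm 2** Test of the level $c$ with budget $r$

1. Set $\omega_j=1$ for all $j\in[n]$.
2. Repeat $\lfloor2r\epsilon^{-2}\ln n\rfloor+1$ times: run Algorithm 1 with $\pi=r\omega/\sum_j\omega_j$. If it returns a set, output that set and stop. If it returns a cut $a$, multiply each $\omega_j$ by $1+\epsilon a_j$.
3. Report that no feasible set has at most $r$ sensors.

---

### D. Optimality Guarantees

*Theorem 2:* Under the assumptions of Section II, let

$$\rho=\frac1\kappa+3+\frac{\ln(N\Theta^K/\theta)}{1-10\epsilon}=\ln(N(k+1))+O\big(\sqrt{\mathcal L}\,\ln\mathcal L\big), \tag{5}$$

where the implied constant is absolute. The following hold in the real-arithmetic model.

(a) Algorithm 2 either returns $S$ with $F(S)\le c$ and $|S|\le\rho r$, or correctly reports that $c<c^*$. Its running time is polynomial in $n,N,k,\Lambda$.

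(b) Every feasible instance of $\mathcal P_2$ can be approximated within the factor $\rho$ in time polynomial in $n,N,k,\Lambda$.

(c) For rational data, $\mathcal P_1$ can be solved with size factor $\rho$ in time polynomial in $k$ and the input length. For real data and any $\xi\in(0,1)$, a set with $|S|\le\rho r$ and $F(S)\le c^*+\xi$ can be found in time polynomial in $n,N,k,\Lambda,\ln(1/\xi)$. ⋄

The proof starts with two matrix inequalities. The first uses a log-convexity argument familiar from the Brascamp–Lieb inequality [15].

*Lemma 3:* Let $M\succeq0$ and $Q_M=M(I+M)^{-1}$.

(a) If $W\succ0$, then $\ell(W+M)-\ell(W)\ge\ell(I+M)-\operatorname{tr}(Q_M\ln W)$.

(b) If $0\preceq Z\preceq I$, then $\operatorname{tr}(Z-M)_+\le\operatorname{tr}Z-\operatorname{tr}(ZQ_M)$. ⋄

*Proof:* (a) Expand $\det(W^t+M)$ in an eigenbasis of $W$. It is a sum of exponentials in $t$ whose coefficients are principal minors of $M$, and so are nonnegative. Hence $\ell(W^t+M)$ is convex in $t$. Its tangent at $t=0$ gives

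$$\ell(W+M)\ge\ell(I+M)+\operatorname{tr}((I+M)^{-1}\ln W).$$

Now subtract $\ell(W)=\operatorname{tr}\ln W$.

(b) Let the columns of $V$ be an orthonormal basis of the positive eigenspace of $Z-M$. If this space is zero, the claim is immediate. Otherwise put $J=(I+V^\top MV)^{-1}$. The matrix $(I+M)^{1/2}VJV^\top(I+M)^{1/2}$ is an orthogonal projection, so $(I+M)^{-1}\succeq VJV^\top$. Also $0\preceq I-J\preceq V^\top MV$ and $V^\top ZV\preceq I$. Hence

$$\operatorname{tr}(Z(I+M)^{-1})\ge\operatorname{tr}(V^\top ZVJ)\ge\operatorname{tr}(V^\top ZV)-\operatorname{tr}(I-J)\ge\operatorname{tr}(V^\top(Z-M)V).$$

The two ends equal $\operatorname{tr}Z-\operatorname{tr}(ZQ_M)$ and $\operatorname{tr}(Z-M)_+$. ■

We next record some properties of stages. By induction on the height, adding any sensor of a stage's exit set solves a lower stage, so that the stage is pruned. Consequently, after pruning, every stage in a stack satisfies

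$$E\cap S=\emptyset,\qquad S\setminus R\subseteq U.$$

Step 1 of Algorithm 1 ensures that $\pi_j<\kappa$ for all $j\in U$.

For a regular stage, $\hat W(S)\succeq P+\delta(I-P)$. Operator monotonicity of the logarithm, followed by its concavity applied to each eigenvalue of $P$, gives

$$\ln\hat W(S)\succeq-\lambda(I-P). \tag{6}$$

Since $G(S)=g+\epsilon d/4-\ell(\hat W(S))$, it follows that

$$G(S)\le G(R)\le g+\epsilon d/4+\lambda d\le3\lambda s. \tag{7}$$

We also have $D(S)\le D(R)\le d$.

The next lemma removes the dependence on the data. It shows that the available gain exceeds a fixed fraction of $s$, however small $G$ has become.

*Lemma 4:* If a regular stage in a stack is unsolved and $\pi(B(S))<\kappa$, then

$$\sum_{j\in U\setminus(S\cup B(S))}\pi_j\gamma_j(W(S))\ge q\,\big(G(S)+\epsilon s\big).$$

⋄

*Proof:* Write $W=W(S)$, $G=G(S)$ and $U'=U\setminus B(S)$. Put

$$Q'=\sum_{j\in U'}\pi_jQ_j,\qquad \Gamma=\sum_{j\in U'}\pi_j\gamma_j(Y).$$

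Since $Q-\kappa I\preceq Q'\preceq Q$, Lemma 2 gives

$$Q'\preceq qI,\qquad \operatorname{tr}(Q'(I-P))\ge(q-2\kappa)d. \tag{8}$$

First, we bound $\Gamma$ from below. If $g>0$, the cut of the stage was not violated, so $1-\epsilon\le p+\kappa+\Gamma/g$. Hence $\Gamma\ge(q+2\epsilon)g$, and this also holds if $g\le0$. Since $\ln(1+y)\ge y/(1+y)$ for $y\ge0$, and $q\ge6\epsilon$, we also have

$$\Gamma\ge\operatorname{tr}Q'\ge(q-2\epsilon)d\ge(q+2\epsilon)d/2.$$

Thus $\Gamma\ge(q+2\epsilon)s$.

Second, we pass from $Y$ to $W$. By Lemma 3(a), (6) and (8),

$$\begin{aligned}
\sum_{j\in U'}\pi_j\gamma_j(W)&\ge\Gamma-q\,\ell(\hat W)+\operatorname{tr}\big((qI-Q')\ln\hat W\big)\\
&\ge(q+2\epsilon)s-q(g+\epsilon d/4-G)-2\kappa\lambda d\\
&\ge qG+(3\epsilon/2-4\kappa\lambda)s .
\end{aligned}$$

The last line uses $g\le s$, $d\le2s$ and $q\le1$.

Third, we remove the sensors that are already selected. Using the concavity of $\ell$ twice, and then (7),

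$$\begin{aligned}
\sum_{j\in S\setminus R}\pi_j\gamma_j(W)&\le\kappa\operatorname{tr}\big(W^{-1}(W-W(R))\big)\\
&\le\kappa\big(\ell(W)-\ell(W(R))\big)=\kappa(G(R)-G)\le3\kappa\lambda s .
\end{aligned}$$

As $7\kappa\lambda=\epsilon/2$, the remaining sum is at least $qG+\epsilon s\ge q(G+\epsilon s)$. ■

*Lemma 5:* Every regular stage in a stack satisfies

$$\sum_{j\in U\setminus S}\pi_j\big(D(S)-D(S\cup\{j\})\big)\ge(q-6\epsilon)D(S).$$

⋄

*Proof:* Let $Z=(I-\hat X(S)/\epsilon)_+$, so that $0\preceq Z\preceq I$. For $j\notin S$ we have $I-\hat X(S\cup\{j\})/\epsilon\preceq Z-\hat M_j$. The trace of the positive part is monotone, so Lemma 3(b) gives

$$D(S)-D(S\cup\{j\})\ge\operatorname{tr}(ZQ_j).$$

Let $u$ be a unit eigenvector of $Z$ with positive eigenvalue. Then $u^\top Pu\le u^\top\hat X(S)u<\epsilon$, and Lemma 2(c) gives $u^\top Qu\ge q-5\epsilon$. The selected sensors contribute at most $\epsilon$ to this quantity, because $\sum_{j\in S\setminus R}\pi_jQ_j\preceq\hat X(S)$. Summing over an orthonormal eigenbasis, weighted by the eigenvalues of $Z$, proves the claim. ■

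*Lemma 6:* Step 2 of Algorithm 1 adds at most $1+\frac{r}{1-10\epsilon}\ln(N\Theta^K/\theta)$ sensors. If no cut is returned, it ends with $\Psi\le\theta$ and with every top stage solved. ⋄

*Proof:* By (7), $\phi\le1+3\lambda/\epsilon\le\Theta-1$. Opening a stage at height $l+1\le K$ replaces a term of size at least $\Theta^{K-l}$ by terms whose sum is at most

$$\Theta^{K-l-1}(\Theta-1)+1\le\Theta^{K-l}.$$

Hence extending never increases $\Psi$. The same estimate for the first stages gives $\Psi\le N\Theta^K$ after Step 1.

At the start of an iteration, let $\Psi^j$ be the potential after adding $j\notin S$ and pruning. This operation increases no term of $\Psi$. It creates no positive term, because a stage that becomes the top through pruning is solved. We claim that

$$\sum_{j\notin S}\pi_j(\Psi-\Psi^j)\ge(1-10\epsilon)\Psi, \tag{9}$$

and we check this term by term.

Consider a positive term belonging to a stage with exit set $E$. The sensors of $E$ are unselected, and each of them deletes the term. Together they contribute $p$ times the term to the left side of (9). There are three cases.

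- For a terminal stage, $p>1-10\epsilon$ suffices.
- For a term $D/d$, Lemma 5 contributes a further $q-6\epsilon$ times the term, and $p+q-6\epsilon=1-10\epsilon$.
- For the term $\Theta^{K-l}\phi$ of an unsolved regular top stage, extending has ensured that $\pi(B(S))<\kappa$. Each $j\in U\setminus(S\cup B(S))$ has $\gamma_j(W(S))<G(S)$. It therefore lowers $\phi$ by at least $\gamma_j(W(S))/(\epsilon s)$, whether or not the stage is pruned. Lemma 4 contributes a further $q$ times the term, and $p+q=1-4\epsilon$.

This proves (9). Since $\sum_j\pi_j=r$, whenever $\Psi>0$ some $j\notin S$ satisfies $\Psi^j\le(1-(1-10\epsilon)/r)\Psi$. The bound on the number of iterations follows. Finally, an unsolved top stage contributes at least $1>\theta$ to $\Psi$. ■

It remains to replace the borrowed information by actual sensors. We use the exchange method of D-optimal design, with a leverage argument of the kind used in [16].

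*Lemma 7:* If $\Psi\le\theta$, one can add at most $2r$ sensors to $S$, in time polynomial in $n,N,k,\Lambda$, so that it becomes feasible. ⋄

*Proof:* Fix a scenario and its top stage, which is solved. Let $\mathcal V$ be the span of the eigenvectors of $\hat X(S)$ with eigenvalue below $\epsilon/2$. Its dimension $m$ satisfies $m\le2D(S)$. The ratios $D(S)/d$ sum to at most $\theta$ over all scenarios. By (3) and the choice of $\theta$,

$$m\ln(3N)\le\frac{\epsilon d}{8},\qquad \sum_{\text{scenarios}}m\le\frac{2\theta rh}{\epsilon}\le\frac r8. \tag{10}$$

Let $X'$ be obtained from $\hat X(S)$ by raising these $m$ eigenvalues to $\epsilon/2$. Then

$$\ell(\hat W(S))\le\ell(X'+\delta(I-P))\le\ell(X')+2\delta d/\epsilon=\ell(X')+\epsilon d/8.$$

Since the stage is solved,

$$\ell(X')\ge b-\ell(Y)+\epsilon d/8. \tag{11}$$

If $m=0$, the scenario is already satisfied. Suppose that $m\ge1$.

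For $T\subseteq U\setminus S$, let $H_T\succ0$ be the compression of $\hat X(S\cup T)$ to $\mathcal V$. Let $X^\perp$ be the restriction of $\hat X(S)$ to $\mathcal V^\perp$. Since $\hat X(S\cup T)\succeq0\oplus X^\perp$, the Schur complement of $H_T$ in $\hat X(S\cup T)$ is at least $X^\perp$. Therefore

$$\ell(\hat X(S\cup T))\ge\ell(X^\perp)+\ell(H_T), \tag{12}$$

with equality for $T=\emptyset$.

Define the *leverage* $\chi_j=\operatorname{tr}(H_T^{-1}\hat M_j^{\mathcal V})$, where $\hat M_j^{\mathcal V}$ is the compression of $\hat M_j$ to $\mathcal V$. The leverages of the sensors in $S\cup T$ sum to at most $m$.

Let $\mu=2m+\lceil r/N\rceil$ and start from $T=\emptyset$. While some $j\in U\setminus(S\cup T)$ has $\chi_j>4m/\mu$, add it to $T$. If this makes $|T|>\mu$, recompute the leverages and remove the member of $T$ with the smallest one.

An addition multiplies $\det H_T$ by at least $1+4m/\mu$, and a removal multiplies it by at least $1-m/\mu$. Because $m/\mu\le1/2$, each iteration multiplies it by at least $1+m/\mu$. By (12), $\ell(H_T)-\ell(H_\emptyset)\le\Lambda$, so there are at most $2\mu\Lambda$ iterations.

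Every unit vector $u\in\mathcal V$ has $u^\top Pu<\epsilon$. Lemma 2(c) and $\hat M_j\succeq Q_j$ thus give $\sum_{j\in U}\pi_j\hat M_j^{\mathcal V}\succeq\epsilon I$. At termination,

$$\epsilon\operatorname{tr}(H_T^{-1})\le\sum_{j\in U}\pi_j\chi_j\le m+\frac{4mr}{\mu}\le5Nm.$$

By the inequality of arithmetic and geometric means, $\det H_T\ge(\epsilon/(5N))^m$. Since $\ell(X')=\ell(X^\perp)+m\ln(\epsilon/2)$, relations (10)–(12) yield

$$\ell(\hat X(S\cup T))\ge\ell(X')-m\ln(3N)\ge b-\ell(Y).$$

This says that $\ell(X(S\cup T))\ge b$.

Compute such a set $T$ for each scenario with $m\ge1$, always from the same $S$, and add their union. Each set has at most $3m+r/N$ elements. By (10), the union has at most $3r/8+r\le2r$ elements. ■

*Proof of Theorem 2:* Step 1 of Algorithm 1 selects at most $r/\kappa$ sensors. By Lemmas 6 and 7, the algorithm returns either a violated cut or a feasible set of size at most $\rho r$.

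For the estimate in (5), the definitions give

$$K=O(\sqrt{\mathcal L}),\qquad \ln\Theta=O(\ln\mathcal L),\qquad \ln(N/\theta)=\ln(Nh)+O(\ln\mathcal L).$$

Moreover, $(1-10\epsilon)^{-1}\le1+20\epsilon$ and $\epsilon\mathcal L\le\sqrt{\mathcal L}\ln\mathcal L$. These bounds imply (5).

(a) We apply the standard multiplicative-weights argument [17]. Suppose that a feasible set $S^*$ with $|S^*|\le r$ exists, and that $t\ge1$ violated cuts have been returned. Each cut multiplies $\sum_j\omega_j$ by at most $1+\epsilon(1-\epsilon)/r$. By Lemma 1, some $j\in S^*$ has total coefficient at least $t/r$ in these cuts. Since $1+\epsilon a_j\ge(1+\epsilon)^{a_j}$,

$$(\epsilon-\epsilon^2/2)\frac tr\le\ln\omega_j\le\ln n+(\epsilon-\epsilon^2)\frac tr.$$

Thus $t\le2r\epsilon^{-2}\ln n$, and the report in Step 3 of Algorithm 2 is correct.

Once a stack has a solved stage, it is never extended again. Each run of Algorithm 1 therefore opens at most $NK$ stages, and it makes at most $n$ iterations. Lemmas 2 and 7 give the stated running time.

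(b) If the empty set is not feasible, run Algorithm 2 for $r=1,2,\dots$. By (a), it returns a set no later than when $r$ equals the optimum of $\mathcal P_2$.

(c) Bisect the interval $[F([n]),F(\emptyset)]$, whose length is at most $\Lambda$, starting with the empty set stored. If Algorithm 2 returns a set at the midpoint, store it and lower the upper endpoint. Otherwise raise the lower endpoint. The lower endpoint never exceeds $c^*$. The stored set has size at most $\rho r$ and value at most the upper endpoint. Stopping when the length is at most $\xi$ gives $F(S)\le c^*+\xi$.

For rational data, clearing denominators in (2) and applying Hadamard's inequality gives an integer $\mathsf b$, polynomial in $k$ and the input length, such that every $\det X_i(S)$ has numerator and denominator at most $2^{\mathsf b}$. Distinct values of $F$ then differ by at least $\ln(1+2^{-2\mathsf b})>2^{-2\mathsf b-1}$. Taking $\xi=2^{-2\mathsf b-1}$ gives $F(S)\le c^*$. ■

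## IV. EXAMPLES AND DISCUSSION

On the instances of Proposition 1, the greedy rule selects $N$ sensors at the optimal error level. Algorithm 2 reaches the same level with at most $(2+o(1))\ln N$ sensors. For fixed $N$ and $k$, Theorem 2 gives a constant factor, whatever the state dimension, the dynamics and the noise levels. For $\mathcal P_2$, one may also run both methods and keep the smaller set, which achieves the minimum of (1) and (5).

There is no conflict with the optimality statement in [1, Theorem 4]. That argument rests on hitting set and yields a barrier of order $\ln N$, which (5) respects. The improvement occurs on the instances where (1) is larger than (5).

The proof of Theorem 2(a),(b) uses the model only through the additive form (2) and the rank bound, which enters in (3). These parts therefore hold for arbitrary positive definite priors and arbitrary positive semidefinite matrices $M_{ij}$ of rank at most $h$. This includes time-varying dynamics, vector-valued sensors whose noises are uncorrelated across sensors, and Bayesian D-optimal design under several models.

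The result has limitations. The constants in (5) are large, and we do not claim a practical gain on small instances. We have not analyzed round-off errors. For additive objectives, the second-order term in [8] is smaller than ours.

## V. CONCLUSIONS AND FUTURE RESEARCH

We showed that the data-dependent guarantee for multiple-scenario log-determinant sensor selection can be replaced, in the real-arithmetic model, by the factor $(1+o(1))\ln(N(k+1))$. The error level is met exactly, and it is NP-hard to lower the leading constant.

Three questions remain. Can the second-order term in (5) be reduced to $O(\ln\mathcal L)$? Does the same factor hold when sensors have different costs? Can the reference matrices be computed recursively in time, so that the method scales to long horizons?
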